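\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Linear Convergence of Nonlinear LISTA\\ down to the Identifiability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual recovery guarantees for the Learned Iterative Shrinkage Thresholding Algorithm (LISTA) rest on incoherence, and so need on the order of $s^2$ measurements for an $s$-sparse vector.
The guarantee for its nonlinear version, NLISTA, also uses parameters that depend on the vector to be recovered.
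We determine exactly when one NLISTA network recovers all bounded $s$-sparse vectors.
For a dictionary with $n$ columns and rank between $7$ and $n-2$, and a continuously differentiable nonlinearity without critical points, this is possible if and only if every $2s$ columns are linearly independent.
In that case the convergence can be made linear, uniform and stable under noise.
Thus $2s$ generic measurements suffice for $s\ge4$, even where $\ell_1$-minimization fails.
The networks needed at this limit may be very deep. Under the null space property, and for Gaussian dictionaries with $O(s\log(en/s))$ rows, we give explicit parameters and quantitative rates.
\end{abstract}

\section{Introduction}

We consider the recovery of a vector $x^*\in\R^n$ with at most $s$ nonzero entries from
\begin{equation}\label{eq:model}
y=f(Ax^*)+\varepsilon .
\end{equation}
Here $A\in\R^{m\times n}$ is a known dictionary, the known function $f$ acts on each entry, and $\varepsilon$ is noise.
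No method can recover every such $x^*$ unless
\begin{equation}\label{eq:inj}
\ker A \text{ contains no nonzero vector with at most $2s$ nonzero entries.}
\end{equation}
A generic dictionary satisfies this identifiability condition as soon as $m\ge 2s$.

Iterative methods for \eqref{eq:model} ask for more.
Yang et al.~\cite{yang} analyze $\ell_1$-regularized least squares for monotone $f$ under sparse eigenvalue conditions.
For random designs, Abdalla, Balan and Chen~\cite{abdalla} prove uniform guarantees for projected gradient descent, and Chen and Maleki~\cite{maleki} do so for iterative hard thresholding; both use a restricted approximate invertibility condition.
Even for linear $f$, uniform recovery by $\ell_1$-minimization is equivalent to the null space property, which requires on the order of $s\log(n/s)$ rows~\cite{foucart}.

Deep unfolding turns the iterations of such a method into layers with free weights, beginning with LISTA~\cite{gregor}.
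Xin et al.~\cite{xin} show that free weights can relax the restricted isometry requirement of hard thresholding.
Chen et al.~\cite{chen} prove linear convergence of LISTA when $(2s-1)\mu<1$, where $\mu$ is a generalized mutual coherence.
ALISTA~\cite{alista} obtains this with precomputed weights, and HyperLISTA~\cite{hyper} improves the rate through momentum and instance-dependent parameters.
Both keep the coherence condition, which forces $m\gtrsim s^2$ when $n\ge2m$.
Weaker conditions are known for other architectures and linear measurements.
Colbrook, Antun and Hansen~\cite{colbrook} unfold a restarted primal-dual method under a robust null space property.
Bamberger, Heckel and Krahmer~\cite{bamberger} show that a condition equivalent to \eqref{eq:inj}, up to scaling, suffices for ReLU networks with two hidden layers, unrestricted weights and unspecified width.

For the model \eqref{eq:model}, Song, Cao, Wu, Yan and Zhang~\cite{song} introduced NLISTA and proved a bound $\|x^{(t)}-x^*\|_2\le sc_xq^t+2sc_\varepsilon\sigma$, where $c_x$ and $\sigma$ bound the signal and the noise.
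Their rate is again $q=(2s-1)\mu$ for a generalized coherence $\mu$.
Moreover, their weights are defined through a mean value point between $Ax^{(t)}$ and $Ax^*$, and their thresholds through $\|x^{(t)}-x^*\|_1$.
The theorem therefore supplies a separate network for each unknown vector.

We remove both restrictions without changing the architecture.
Our main result, Theorem~\ref{thm:main}, says that under a mild rank assumption, \eqref{eq:inj} is necessary and sufficient for a single NLISTA network to converge linearly on all bounded $s$-sparse vectors.
As far as we know, this is new even for linear $f$, where NLISTA is the weight-coupled LISTA of~\cite{chen} with a normalized residual.
Two further results give quantitative rates: Theorem~\ref{thm:nsp} under the null space property, which covers every dictionary for which the bound of~\cite{song} has $q<1$, and Theorem~\ref{thm:gauss} for Gaussian dictionaries.
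All three concern what this architecture can achieve. An unrestricted decoder could simply invert $f$ and solve a linear problem.

\section{Algorithm Description}

Write $\eta(u,\theta)=\sign(u)\max\{|u|-\theta,0\}$ and $\clip(u,\theta)=u-\eta(u,\theta)$, both taken entrywise.
Let $\nabla f(z)$ be the diagonal matrix with entries $f'(z_j)$.
The NLISTA network of~\cite{song} starts from $x^{(0)}=0$ and computes
\begin{equation}\label{eq:nlista}
x^{(t+1)}=\eta\Big(x^{(t)}+\beta^{(t)}\gamma^{(t)}{W^{(t)}}^{\T}\nabla f(Ax^{(t)})\big(y-f(Ax^{(t)})\big),\ \theta^{(t)}\Big),
\end{equation}
where
\[
\gamma^{(t)}=1\big/\max\big\{1,\ \|\nabla f(Ax^{(t)})(y-f(Ax^{(t)}))\|_2\big\}.
\]
Its parameters are $W^{(t)}\in\R^{m\times n}$, $\beta^{(t)}\in\R$ and $\theta^{(t)}\ge0$.
In this paper they never depend on $x^*$ or $\varepsilon$.
The network has width $n$, no biases, and no state other than the current estimate.

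We describe layers by their effect on the error $e=x-x^*$.
Let $a_j^\T$ be the $j$th row of $A$. We use two kinds of idealized steps:
\begin{align*}
\text{projection:}\quad & e\mapsto e-(a_j^\T e)\,b, && \text{where } a_j^\T b=1;\\
\text{shrinkage:}\quad & e\mapsto e-\clip(x^*+e,\theta), && \text{where } \theta\ge0.
\end{align*}
A \emph{program} is a finite sequence of these steps in which $j$, $b$ and $\theta$ do not depend on $x^*$.
A shrinkage step is a layer with $\beta=0$.
A projection step will be approximated by a run of layers with $\theta=0$.
The unknown slopes of $f$ affect how fast such a run converges, but in the absence of noise they do not affect its limit.

The residual $y-f(Ax)$ carries no information on the part of $e$ in $K=\ker A$.
To reduce that part, we use a few entries of $Ae$ as working memory.
Let $m_0=\rank A$, order the rows so that $a_1,\dots,a_{m_0}$ are independent, and fix $b_1,\dots,b_{m_0}$ with $a_j^\T b_l=\delta_{jl}$ for $j,l\le m_0$.
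When $s+2\le m_0$, a \emph{register state} is an error of the form
\begin{equation}\label{eq:state}
e=v+\sum_{l=1}^{s+2}r_lb_l,\qquad v\in K,\quad r\in\R^{s+2}.
\end{equation}
We identify it with the pair $(v,r)$ and call the $r_l$ registers.
Registers are a familiar device in universal approximation by narrow networks~\cite{hanin,kidger}.
The difficulty here is that projections fix $K$ pointwise, while shrinkage acts on all coordinates at once and is offset by the unknown $x^*$.

\section{Convergence Analysis}

We begin with the assumptions, then give four lemmas that lead to the main theorem.
All proofs are in the supplementary material.
For a matrix, $\|\cdot\|$ denotes the spectral norm.

\begin{assume}\label{as:x}
For an integer $s\ge1$ and constants $c_x>0$ and $\sigma\ge0$, the pair $(x^*,\varepsilon)$ lies in
\[
\Omega(c_x,s,\sigma)=\big\{(x^*,\varepsilon):\ \|x^*\|_\infty\le c_x,\ \|x^*\|_0\le s,\ \|\varepsilon\|_2\le\sigma\big\}.
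\]
\end{assume}
This set contains the one in~\cite{song}, where $\|\varepsilon\|_1\le\sigma$.
We put $\rho_0=\sqrt s\,c_x$, so that $\|x^{(0)}-x^*\|_2\le\rho_0$.

\begin{assume}\label{as:f}
The function $f$ is continuously differentiable on $\R$, and $f'$ has no zero.
\end{assume}
Song et al.\ use the same condition on $[-c_x,c_x]$.
We impose it on $\R$ because the entries of $Ax$ need not lie in that interval.
Lower and upper bounds for $|f'|$ on a given set are denoted by $0<L_-\le L_+$, and $\kappa=L_+/L_-$.

\begin{assume}\label{as:A}
The dictionary satisfies $7\le\rank A\le n-2$.
\end{assume}
This only provides room for the registers: \eqref{eq:inj} then gives $m_0\ge\max\{7,2s\}\ge s+4$.
The columns need not be normalized or weakly correlated.

\begin{lemma}\label{lem:proj}
Let Assumption~\ref{as:f} hold. Let $A^I$ consist of the rows of $A$ indexed by a set $I$, and let $A^IB=\Id$.
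Starting from error $e$, apply $J$ layers with $\theta=0$, $\beta=L_+^{-2}$, and $W$ defined by $W^\T u=Bu_I$.
Suppose that at the input $x$ of each of these layers, $\gamma\ge\gamma_0>0$ and $L_-\le|f'|\le L_+$ on the segment from $a_j^\T x$ to $a_j^\T x^*$, for all $j\in I$.
Then the resulting error is $e-BA^Ie+B\omega$, where
\[
|\omega_j|\le(1-\gamma_0/\kappa^2)^J\,|a_j^\T e|+|\varepsilon_j|/L_-,\qquad j\in I.
\]
\end{lemma}
With $|I|=1$, Lemma~\ref{lem:proj} lets NLISTA follow any program approximately.
The next three lemmas concern programs only and do not involve $f$.

\begin{lemma}\label{lem:linear}
Let $M\in\R^{n\times n}$ satisfy $Mv=v$ for all $v\in K$, and $a_j^\T M=0$ for some $j\le m_0$.
Then $M$ is a product of projection steps.
\end{lemma}
In particular, for any linear maps $F:\R^{s+2}\to K$ and $G:\R^{s+2}\to\R^{s+2}$, some program acts on register states as
\begin{equation}\label{eq:linop}
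(v,r)\mapsto(v+Fr,\ Gr).
\end{equation}

Consider now a map of register states that may depend on $x^*$.
Call it \emph{realizable} if, for each bounded set of states and each tolerance, some program sends register states to register states and agrees with the map to that tolerance on that set, for all $x^*\in\R^n$.

\begin{lemma}\label{lem:clip}
Let Assumption~\ref{as:A} and \eqref{eq:inj} hold.
For every $i\le n$ and $\Lambda>0$, the map that replaces $r_1$ by $\clip(r_1,\Lambda|x_i^*+v_i|)$, and keeps $v$ and the other registers, is realizable.
\end{lemma}
Lemma~\ref{lem:clip} is the main technical step.
It allows a program to compare a register with one coordinate of $x^*+v$ while hardly disturbing $v$.
With it, a program can try out a correction and keep it only if the corrected estimate is nearly $s$-sparse.

\begin{lemma}\label{lem:halve}
Let Assumption~\ref{as:A} and \eqref{eq:inj} hold.
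There is a program, depending only on $A$ and $s$, that maps every error with $\|e\|_2\le1$ to an error of norm at most $1/4$, for every $s$-sparse $x^*\in\R^n$.
\end{lemma}
No bound on $x^*$ is assumed here.
The same program therefore works at every scale once its thresholds are rescaled, and this is what produces a linear rate.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:A} hold, and fix $s$ and $c_x$. The following are equivalent.
\begin{itemize}
\item[(a)] The dictionary satisfies \eqref{eq:inj}.
\item[(b)] There are constants $q\in(0,1)$, $C$ and $c_\varepsilon$, depending only on $A,f,s,c_x$, with the following property. For every $\sigma\ge0$ there is one sequence $\{W^{(t)},\beta^{(t)},\theta^{(t)}\}_{t\ge0}$ such that the iterates \eqref{eq:nlista} satisfy
\begin{equation}\label{eq:main}
\sup_{(x^*,\varepsilon)\in\Omega(c_x,s,\sigma)}\|x^{(t)}-x^*\|_2\le C\sqrt s\,c_x\,q^t+c_\varepsilon\sigma\qquad\text{for all }t\ge0.
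\end{equation}
\item[(c)] There is one sequence of parameters such that $x^{(t)}\to x^*$ for every $(x^*,0)\in\Omega(c_x,s,0)$.
\end{itemize}
\end{theorem}

In the noiseless case, \eqref{eq:main} says that NLISTA converges linearly and uniformly whenever $y$ determines $x^*$ on the signal class.
The hypothesis \eqref{eq:inj} cannot be weakened for any decoder.

The price is depth.
The program in Lemma~\ref{lem:halve} runs through all supports and a net of corrections, so our $q$ is extremely close to $1$ and $C$ is large.
Under stronger conditions on $A$, much simpler networks work.
Recall that $A$ has the \emph{null space property} of order $s$ if $\|v_S\|_1<\|v_{S^c}\|_1$ for all nonzero $v\in K$ and all $|S|\le s$.
By compactness of the unit sphere, this is equivalent to the existence of $\alpha,\tau>0$ with
\begin{equation}\label{eq:nsp}
\alpha\|v\|_2\le\|v_{S^c}\|_1-\|v_S\|_1+\tau\|Av\|_2\qquad\text{for all }v\in\R^n,\ |S|\le s.
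\end{equation}

\begin{theorem}\label{thm:nsp}
Let Assumption~\ref{as:f} hold with $L_-\le|f'|\le L_+$ on $\R$, and let $A\neq0$ satisfy \eqref{eq:nsp}. Put
\[
\gamma_0=\frac1{\max\{1,L_+^2\|A\|\rho_0+L_+\sigma\}},\qquad
\lambda=\frac{\gamma_0\alpha^2}{4\kappa^2\tau^2\|A\|^2},\qquad
\rho_\infty=\frac{4\kappa\tau\sigma}{\alpha L_-\sqrt{\gamma_0}}.
\]
Suppose that $\rho_\infty\le\rho_0$, and let $\rho_t=\max\{(1+\lambda)^{-t/2}\rho_0,\rho_\infty\}$. Then the parameters
\[
W^{(t)}=A,\qquad \beta^{(t)}=(L_+\|A\|)^{-2},\qquad \theta^{(t)}=\lambda\rho_{t+1}/\alpha
\]
give $\|x^{(t)}-x^*\|_2\le\rho_t$ for all $t\ge0$ and all $(x^*,\varepsilon)\in\Omega(c_x,s,\sigma)$.
\end{theorem}

If $\rho_\infty>\rho_0$, the zero estimate already has error below $\rho_\infty$.
Theorem~\ref{thm:nsp} adapts two known ideas to \eqref{eq:nlista}: decreasing thresholds~\cite{hale,xiao}, and linear rates derived from sharpness inequalities such as \eqref{eq:nsp}~\cite{roulet,colbrook}.

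For a Gaussian dictionary with columns of about unit norm, $\|A\|^2$ is of order $n/m$, and this factor slows the rate above.
Using Lemma~\ref{lem:proj} with half of the rows as memory removes it from the asymptotic rate.

\begin{theorem}\label{thm:gauss}
There are absolute constants $C,c>0$ for which the following holds.
Let $m$ be even with $Cs\log(en/s)\le m\le n/2$, and let $A$ have independent $N(0,1/m)$ entries.
With probability at least $1-Ce^{-cm}$, for every $f$ as in Theorem~\ref{thm:nsp}, all $c_x,\sigma$ and every integer $k\ge1$, there is an NLISTA network of depth
\begin{equation}\label{eq:depth}
T\le C\kappa^2\Big(k+\frac nm L_+^2\rho_0\Big)
\end{equation}
such that $\|x^{(T)}-x^*\|_2\le\max\{2^{-k}\rho_0,\ 430\,\sigma/L_-\}$ for all $(x^*,\varepsilon)\in\Omega(c_x,s,\sigma)$.
\end{theorem}

Here the number of measurements does not depend on $f$.
Each halving of the error eventually costs $O(\kappa^2)$ layers, whatever the dimensions.
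The second term in \eqref{eq:depth} is a one-time cost of the normalization $\gamma^{(t)}$, and it disappears if $\gamma^{(t)}$ is replaced by $1$.

\section{Examples}

We report no numerical experiments. Instead we compare the ranges in which the guarantees apply.

The bound of~\cite{song} has $q<1$ only if there is a matrix $\widetilde W$ such that $X=\widetilde W^\T A$ has unit diagonal and off-diagonal entries of size at most $\mu<1/(2s-1)$.
For $v\in K$, the equation $Xv=0$ gives $(1+\mu)|v_i|\le\mu\|v\|_1$ for each $i$.
Hence $\|v_S\|_1<\|v\|_1/2$ when $v\ne0$ and $|S|\le s$, so $A$ has the null space property.
Also,
\[
n^2=(\operatorname{tr}X)^2\le\rank(X)\,\|X\|_F^2\le m\big(n+n(n-1)\mu^2\big),
\]
so $2s-1<\sqrt{2m}$ whenever $n\ge2m$. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Guarantees for NLISTA when $n\ge2m$.}\label{tab}
\begin{tabular}{lllll}
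\toprule
Result & Dictionary & Rows needed & One network for all $x^*$ & Rate\\
\midrule
Song et al.~\cite{song} & incoherent & $\gtrsim s^2$ & no & explicit\\
Theorem~\ref{thm:main} & identifiable & $\max\{2s,7\}$ & yes & not explicit\\
Theorem~\ref{thm:nsp} & null space property & $\asymp s\log(en/s)$ & yes & explicit\\
Theorem~\ref{thm:gauss} & Gaussian & $\asymp s\log(en/s)$ & yes & see \eqref{eq:depth}\\
\bottomrule
\end{tabular}
\end{table}

The experiments in~\cite{song} use $f(u)=2u+\cos u$, a $250\times500$ Gaussian dictionary with normalized columns, and vectors with about $50$ nonzero entries.
By the inequality above, the coherence condition can hold there only for $s\le11$.
Theorem~\ref{thm:main} applies almost surely for all $s\le125$, and for $s\ge126$ no decoder succeeds on the whole class.

For a second example, fix $s\ge4$ and take the $2s\times n$ Vandermonde matrix on $n\ge2s+2$ distinct real nodes.
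Any $2s$ columns are independent, so Theorem~\ref{thm:main} applies for every such $n$.
For large $n$ the null space property fails~\cite[Chapter 10]{foucart}.
Thus even for linear $f$, soft thresholding with suitable weights recovers sparse vectors that $\ell_1$-minimization does not.

\section{Conclusion}

Under a mild rank assumption, a single NLISTA network can converge linearly on all bounded sparse vectors exactly when those vectors are identifiable.
Neither incoherence nor knowledge of the signal is needed.
With the null space property, tied weights and geometrically decreasing thresholds are enough.
We have not shown that training finds the networks of Theorem~\ref{thm:main}, and we do not know the smallest possible depth when only \eqref{eq:inj} holds.

\begin{thebibliography}{99}

\bibitem{yang} Z.~Yang, Z.~Wang, H.~Liu, Y.~Eldar and T.~Zhang, ``Sparse nonlinear regression: Parameter estimation under nonconvexity,'' ICML, 2016.

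\bibitem{abdalla} P.~Abdalla, R.~Balan and J.~Chen, ``Uniform recovery of structured signals from nonlinear observations: Improved error rates,'' arXiv:2604.20075, 2026.

\bibitem{maleki} J.~Chen and A.~Maleki, ``Instance optimal sparse recovery from nonlinear observations: A unified framework,'' arXiv:2609.02120, 2026.

\bibitem{foucart} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{gregor} K.~Gregor and Y.~LeCun, ``Learning fast approximations of sparse coding,'' ICML, 2010.

\bibitem{xin} B.~Xin, Y.~Wang, W.~Gao and D.~Wipf, ``Maximal sparsity with deep networks?'' arXiv:1605.01636, 2016.

\bibitem{chen} X.~Chen, J.~Liu, Z.~Wang and W.~Yin, ``Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds,'' NeurIPS, 2018.

\bibitem{alista} J.~Liu, X.~Chen, Z.~Wang and W.~Yin, ``ALISTA: Analytic weights are as good as learned weights in LISTA,'' ICLR, 2019.

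\bibitem{hyper} X.~Chen, J.~Liu, Z.~Wang and W.~Yin, ``Hyperparameter tuning is all you need for LISTA,'' NeurIPS, 2021.

\bibitem{colbrook} M.~Colbrook, V.~Antun and A.~Hansen, ``The difficulty of computing stable and accurate neural networks: On the barriers of deep learning and Smale's 18th problem,'' \emph{Proc. Natl. Acad. Sci.}, vol.~119, 2022.

\bibitem{bamberger} S.~Bamberger, R.~Heckel and F.~Krahmer, ``Approximating positive homogeneous functions with scale invariant neural networks,'' arXiv:2308.02836, 2023.

\bibitem{song} Y.~Song, Z.~Cao, K.~Wu, Z.~Yan and C.~Zhang, ``Learning fast approximations of sparse nonlinear regression,'' arXiv:2010.13490, 2020.

\bibitem{hanin} B.~Hanin and M.~Sellke, ``Approximating continuous functions by ReLU nets of minimal width,'' arXiv:1710.11278, 2017.

\bibitem{kidger} P.~Kidger and T.~Lyons, ``Universal approximation with deep narrow networks,'' COLT, 2020.

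\bibitem{hale} E.~Hale, W.~Yin and Y.~Zhang, ``Fixed-point continuation for $\ell_1$-minimization: Methodology and convergence,'' \emph{SIAM J. Optim.}, vol.~19, 2008.

\bibitem{xiao} L.~Xiao and T.~Zhang, ``A proximal-gradient homotopy method for the sparse least-squares problem,'' \emph{SIAM J. Optim.}, vol.~23, 2013.

\bibitem{roulet} V.~Roulet, N.~Boumal and A.~d'Aspremont, ``Computational complexity versus statistical performance on sparse recovery problems,'' \emph{Information and Inference}, vol.~9, 2020.

\bibitem{davidson} K.~Davidson and S.~Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\end{thebibliography}

\newpage
\appendix
\begin{center}
{\Large\bf Linear Convergence of Nonlinear LISTA down to the Identifiability Limit (Supplementary Material)}
\end{center}

\section{Proof of Lemma \ref{lem:proj}}

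\begin{proof}
As in~\cite{song}, we apply the mean value theorem to each entry.
At an input $x=x^*+e$ there is $\xi_j$ between $a_j^\T x$ and $a_j^\T x^*$ such that
\begin{equation}\label{eq:mvt}
f'(a_j^\T x)\big(y_j-f(a_j^\T x)\big)=-f'(a_j^\T x)f'(\xi_j)\,(a_j^\T e-\nu_j),\qquad \nu_j=\varepsilon_j/f'(\xi_j).
\end{equation}
The derivative $f'$ has constant sign.
So the layer maps $e$ to $e-BD(A^Ie-\nu_I)$, where $D$ is diagonal with entries in $[\gamma_0/\kappa^2,1]$, and $|\nu_j|\le|\varepsilon_j|/L_-$.

Since $A^IB=\Id$, the layer preserves $e-BA^Ie$.
It changes $\omega=A^Ie$ according to
\[
\omega_j\mapsto(1-D_{jj})\omega_j+D_{jj}\nu_j .
\]
Thus each layer multiplies $\max\{|\omega_j|-|\varepsilon_j|/L_-,0\}$ by at most $1-\gamma_0/\kappa^2$, which gives the claim.
\end{proof}

\section{Proof of Lemma \ref{lem:linear}}

\begin{proof}
All row indices in this proof are at most $m_0$. Let $E_l=\{e:a_l^\T e=0\}$.
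For $l\ne l'$, the projection step
\[
P_{l\to l'}(e)=e-(a_l^\T e)(b_l-b_{l'})
\]
sends $b_l$ to $b_{l'}$ and fixes $K$ and all other $b_i$.
It therefore maps $E_{l'}$ bijectively onto $E_l$.

We first treat linear maps from $E_j$ to itself that fix $K$ pointwise.
Let $l\ne j$ and $u\in E_j$, and follow $P_{l\to j}$ by the projection step $e\mapsto e-(a_j^\T e)(b_j-u)$.
On $E_j$, the composition sends $b_l$ to $u$ and fixes $K$ and each $b_i$ with $i\ne j,l$.

In the coordinates $e=v+\sum_{l\ne j}r_lb_l$, the map we want has the form $(v,r)\mapsto(v+Fr,Gr)$.
Choosing $u\in b_l+K$ for each $l$ in turn produces $(v,r)\mapsto(v+Fr,r)$.
By Gaussian elimination, $G$ is a product of shears and diagonal matrices, hence of matrices that differ from the identity in one column.
Each such factor is obtained by choosing $u\in\spn\{b_i:i\ne j\}$.

Now let $M$ be as in the lemma.
It has a nonzero kernel vector $b$, and $b\notin K$ because $M$ fixes $K$.
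After rescaling, $a_l^\T b=1$ for some $l$.
Let $N$ be the step $e\mapsto e-(a_l^\T e)b$, followed by $P_{j\to l}$ if $l\ne j$.
Then $N$ maps $\R^n$ onto $E_j$, fixes $K$, and has kernel $\R b$.
Hence $M=M'N$ for a linear map $M':E_j\to E_j$ that fixes $K$, and the first part applies to $M'$.
\end{proof}

\section{Proof of Lemma \ref{lem:clip}}

\begin{proof}
A shrinkage step with a tiny threshold reveals a weighted sum of the signs of all coordinates.
We add dithers so that, on average, only coordinate $i$ contributes, and we feed the result back into $r_1$.

\medskip\noindent\emph{Step 1: choice of directions.}
Let $\chi_1,\dots,\chi_n$ be the standard basis of $\R^n$.
By \eqref{eq:inj}, each column of $A$ has a nonzero entry among the first $m_0$ rows.
Since $n-1>m_0$, some row $a_j$ with $j\le m_0$ has two nonzero entries outside position $i$.
Thus $a_j\notin\spn(\chi_i,\chi_l)$ for every $l$.

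The row space of $A$ has dimension greater than $3$, and it is not a finite union of proper subspaces.
So it contains a vector $h$ with $h_i=1$ and $h\notin\spn(a_j,\chi_i,\chi_l)$ for every $l$. Put
\[
V=\{d\in\R^n:\ a_j^\T d=h^\T d=0\}.
\]
Then $K\subset V$ and $\dim(V/K)=m_0-2\ge s+2$.
For $l\ne i$ we have $\spn(a_j,h)\cap\spn(\chi_i,\chi_l)=\{0\}$, so $d\mapsto(d_i,d_l)$ maps $V$ onto $\R^2$.
Consequently there are $u,z\in V$ with
\[
u_i=1,\qquad z_i=0,\qquad z_l\ne0\ \text{ for all } l\ne i.
\]

\medskip\noindent\emph{Step 2: probes.}
Fix $d\in V$, $\lambda\in\R$, $\delta>0$ and a bounded set of register states.
We construct a program, called a $(d,\lambda)$-\emph{probe}, that maps register states to register states and has the following effect on that set, for every $x^*$.
\begin{itemize}
\item It changes $v$ and each of $r_2,\dots,r_{s+2}$ by at most $\delta$ in norm.
\item It adds $\lambda h^\T g$ to $r_1$, up to an error $\delta$. Here $g\in[-1,1]^n$, and $g_l=\sign(x_l^*+v_l+r_1d_l)$ whenever $|x_l^*+v_l+r_1d_l|>\delta$.
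\end{itemize}
Since $V\setminus K$ is dense in $V$ and $r_1$ is bounded, it suffices to treat $d\notin K$.
Extend $d^1=d$ to vectors $d^1,\dots,d^{s+2}\in V$ that are independent modulo $K$.
Choose linear functionals $\phi_l$ that vanish on $K$ and satisfy $\phi_l(d^{l'})=\delta_{ll'}$.
Choose a projection $P$ onto $K$ with $Pd^l=0$ for all $l$.
For a small $\theta>0$, perform the three operations
\begin{align*}
e'&=v+r_1d+\sqrt\theta\sum_{l\ge2}r_ld^l,\\
e''&=e'-\theta g,\qquad\text{where } g=\clip\big((x^*+e')/\theta,\,1\big),\\
e'''&=Pe''+\Big(\phi_1(e'')-\frac\lambda\theta\,h^\T e''\Big)b_1+\frac1{\sqrt\theta}\sum_{l\ge2}\phi_l(e'')\,b_l .
\end{align*}
The second is a shrinkage step.
The first extends to a linear map $\R^n\to V$ that fixes $K$, and $a_j^\T$ vanishes on $V$.
The third is linear and fixes $K$, and $a_{m_0}^\T$ vanishes on its range.
Both are programs by Lemma~\ref{lem:linear}.
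Since $h^\T e'=0$, the new state is
\[
v-\theta Pg,\qquad r_1+\lambda h^\T g-\theta\phi_1(g),\qquad r_l-\sqrt\theta\,\phi_l(g)\quad(l\ge2).
\]
Moreover $e'=v+r_1d+O(\sqrt\theta)$, with a constant independent of $x^*$.
Both properties follow for small $\theta$.

\medskip\noindent\emph{Step 3: sweeps.}
Fix $R\ge1$ and $\zeta\in(0,1)$, and consider initial states with $\|v\|_2\le R$ and $\|r\|_\infty\le R$.
Write $p=x^*+v$ for the initial $v$, and put
\[
\Theta=\Lambda|p_i|,\qquad H=\|h\|_1\ge1,\qquad R'=R+2H(2R+1).
\]
Choose an integer $N$ with $\zeta':=2H/N\le\zeta/(2R+1)$.
Rescale $z$ so that
\begin{equation}\label{eq:spread}
\zeta|z_l|>2\big(1+R'|u_l|/\Lambda\big)\qquad\text{for all }l\ne i.
\end{equation}
Let $0<\tau\le\zeta/(2H)$.
A \emph{sweep} consists of the $2N$ probes with
\[
d=kz\pm u/\Lambda,\qquad \lambda=\mp\frac{\tau}{2N},\qquad k=1,\dots,N.
\]
Our program consists of $n_*=\lceil2R/\tau\rceil$ sweeps, so that $n_*\tau\le2R+1$.
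The probes are built for the states with $\|v\|_2,\|r\|_\infty\le R'$, with a tolerance $\delta$ satisfying $\delta\le\tau/(2N^2)$ and $2Nn_*\delta\le\zeta$.

Each probe changes $r_1$ by at most $H\tau/N$.
So $r_1$ moves by at most $2H\tau\le\zeta$ during a sweep, and $|r_1|\le R'$ throughout the program.
The vector $v$ and each other register move by at most $2Nn_*\delta\le\zeta$ in total.
In particular, all states stay in the set for which the probes were built.

Consider a sweep that starts with $r_1=w$, and put
\[
\pi_l^\pm(k)=p_l+w\,(kz_l\pm u_l/\Lambda).
\]
The number $x^*_l+v_l+r_1d_l$ seen by the corresponding probe differs from $\pi_l^\pm(k)$ by at most $2Nn_*\delta+2H\tau\|d\|_\infty$.
The vectors $d$ were fixed before $\tau$.
We may therefore take $\tau$, and then $\delta$, so small that this difference plus $\delta$ is less than $\min\{1,\zeta/\Lambda\}$.
Then
\begin{equation}\label{eq:signs}
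g_l=\sign\pi_l^\pm(k)\qquad\text{whenever }|\pi_l^\pm(k)|\ge\min\{1,\zeta/\Lambda\}.
\end{equation}
None of these choices depends on $x^*$ or on the initial state.

Suppose that $|w|\ge\zeta$, and let $l\ne i$.
By \eqref{eq:signs}, the two probes with index $k$ have the same $g_l$ unless $|p_l+kwz_l|<1+R'|u_l|/\Lambda$.
By \eqref{eq:spread}, this exception occurs for at most one $k$.
Since the two probes have opposite $\lambda$, the coordinates $l\ne i$ together contribute at most $H\tau/N$ to the change in $r_1$.
The tolerances contribute at most $2N\delta\le\tau/N$.

For coordinate $i$ we have $h_i=1$ and $\pi_i^\pm(k)=p_i\pm w/\Lambda$.
If $|w|\ge\Theta+\zeta$, then $g_i=\pm\sign w$ by \eqref{eq:signs}.
If $|w|\le\Theta-\zeta$, then $g_i=\sign p_i$ in both probes.
So the value $w'$ of $r_1$ after the sweep satisfies
\begin{equation}\label{eq:sweep}
\begin{aligned}
|w'-w+\tau\sign w|&\le\zeta'\tau &&\text{if }|w|\ge\Theta+\zeta,\\
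|w'-w|&\le\zeta'\tau &&\text{if }\zeta\le|w|\le\Theta-\zeta,\\
|w'-w|&\le\zeta &&\text{in all cases.}
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: the result of all sweeps.}
Let $w^\dagger=\clip(r_1,\Theta)$, for the initial $r_1$.
While $|w|>\Theta+\zeta$, each sweep lowers $|w|$ by an amount between $\tau/2$ and $\zeta$ and keeps its sign, because $\zeta'\le1/3$.
Hence $|w-w^\dagger|\le\zeta$ holds after some number of sweeps between $0$ and $n_*$.

It remains to show that $w$ stays close to $w^\dagger$.
Let $U$ be the closed $2\zeta$-neighborhood of $\{0,\Theta,-\Theta\}$, which has measure at most $12\zeta$.
Let $\Psi(w)$ be the measure of the part of the segment from $w^\dagger$ to $w$ that lies outside $U$.
By \eqref{eq:sweep}, there are three cases for a sweep.
\begin{itemize}
\item If $w$ is within $\zeta$ of $\{0,\Theta,-\Theta\}$, the segment from $w$ to $w'$ lies in $U$, and $\Psi$ is unchanged.
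\item If $|w|>\Theta+\zeta$, then $w$ moves toward $w^\dagger$ without passing it, and $\Psi$ does not increase.
\item Otherwise $\zeta<|w|<\Theta-\zeta$, and $\Psi$ increases by at most $\zeta'\tau$.
\end{itemize}
At the end, $\Psi\le\zeta+n_*\zeta'\tau\le2\zeta$, and so $|w-w^\dagger|\le14\zeta$.
Since $R$ and $\zeta$ were arbitrary, the map is realizable.
\end{proof}

\section{Proof of Lemma \ref{lem:halve}}

\begin{proof}
The maps \eqref{eq:linop} and the maps of Lemma~\ref{lem:clip} are Lipschitz in the state and send bounded sets to bounded sets, both uniformly in $x^*$.
Hence every finite composition of them is realizable.
By permuting registers, Lemma~\ref{lem:clip} applies to any register.

Let $S$ be the support of $x^*$.
By \eqref{eq:inj} and the equivalence of norms on $K$, there is $C_0$ such that
\begin{equation}\label{eq:C0}
\|v\|_2\le C_0\|v_{E^c}\|_1\qquad\text{for all }v\in K,\ |E|\le2s.
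\end{equation}

\medskip\noindent\emph{Step 1: loading the registers.}
Apply shrinkage with $\theta=1$.
As in the no-false-positive arguments of~\cite{chen,song}, the new error $e^0$ is supported on $S$, because $|e_i|\le1$ for all $i$.
Also $\|e^0\|_2\le1+\sqrt s\le2\sqrt s$.

Any $s$ columns of $A$ are independent.
So for a generic $G\in\R^{s\times m}$, all $s\times s$ minors of $GA$ are nonzero, each being a nonzero polynomial in $G$.
Fix such a $G$ and put $c=GAe^0\in\R^s$.
There is $C_1$, depending only on $A$, $s$ and $G$, with
\begin{equation}\label{eq:seed}
\|e^0\|_2\le C_1\|c\|_\infty,\qquad \|c\|_\infty\le C_1 .
\end{equation}
By Lemma~\ref{lem:linear}, a program maps $e^0$ to the register state with $r=(c,0,0)$ and with $v$ equal to the orthogonal projection of $e^0$ onto $K$.
We call the last two registers $Y$ and $Z$.

\medskip\noindent\emph{Step 2: tests.}
Put $\Lambda=16C_0C_1$.
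For $l\le s$, $w\in K$ and a set $S'$ of $s$ coordinates, the \emph{test} $(l,w,S')$ is the following composition.
\begin{enumerate}
\item Set $v\leftarrow v-c_lw$ and $Y\leftarrow c_l$.
\item For each $i\notin S'$, set $Z\leftarrow Y$, then $Z\leftarrow\clip(Z,\Lambda|x_i^*+v_i|)$, then $Y\leftarrow Y-Z$.
\item Set $v\leftarrow v+(c_l-Y)w$.
\end{enumerate}
It is built from the maps above and leaves $c$ unchanged.
Since $\eta(\eta(\cdot,\theta),\theta')=\eta(\cdot,\theta+\theta')$, its effect on $v$ is
\begin{equation}\label{eq:test}
v'=v-Yw,\qquad Y=\eta\big(c_l,\ \Lambda\|(x^*+v-c_lw)_{S'^c}\|_1\big).
\end{equation}

Suppose that $Y\ne0$.
Then $\|(v-c_lw)_{(S\cup S')^c}\|_1\le C_1/\Lambda$, and \eqref{eq:C0} gives $\|v-c_lw\|_2\le1/16$.
With $\lambda=Y/c_l\in(0,1]$ we have
\[
v'=(1-\lambda)v+\lambda(v-c_lw).
\]
So no test leads out of the ball $\|v\|_2\le1/8$.
If $\|v\|_2>1/8$, then $\|v\|_2-\|v'\|_2\ge\lambda\|v\|_2/2$, while $\|v'-v\|_2=\lambda\|c_lw\|_2\le3\lambda\|v\|_2/2$.
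Thus every test, including one with $Y=0$, satisfies
\begin{equation}\label{eq:length}
\|v'-v\|_2\le3\big(\|v\|_2-\|v'\|_2\big)\qquad\text{if }\|v\|_2>1/8.
\end{equation}

\medskip\noindent\emph{Step 3: the search.}
Put $R=16C_1\sqrt s$, and choose $\delta>0$ with $2\delta(1+\Lambda\sqrt n\,R)\le1/8$.
Let $\mathcal N$ be a finite $(\delta/C_1)$-net of the ball of radius $R$ in $K$, contained in that ball.
A \emph{pass} performs all tests $(l,w,S')$ with $w\in\mathcal N$, in a fixed order.
We perform more than $6\sqrt s/\delta$ passes, and claim that $\|v\|_2\le1/8$ at the end.

Suppose not. Then $\|v\|_2>1/8$ at all times.
In particular $\|e^0\|_2>1/8$, so by \eqref{eq:seed} there is $l$ with $|c_l|\ge1/(8C_1)$.
By \eqref{eq:length}, $\|v\|_2\le2\sqrt s$ between tests, and the displacements $\|v'-v\|_2$ sum to at most $6\sqrt s$.
In some pass they therefore sum to less than $\delta$.

Let $\bar v$ be the value at the start of that pass.
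Since $\|\bar v/c_l\|_2\le R$, there is $w\in\mathcal N$ with $\|\bar v-c_lw\|_2\le\delta$.
Take $S'\supset S$.
When the pass reaches the test $(l,w,S')$, we have $\|v-c_lw\|_2\le2\delta$.
Then \eqref{eq:test} gives $|c_l-Y|\le2\Lambda\sqrt n\,\delta$, and
\[
\|v'\|_2\le\|v-c_lw\|_2+|c_l-Y|\,\|w\|_2\le2\delta(1+\Lambda\sqrt n\,R)\le1/8 .
\]
This contradiction proves the claim.

After the last pass, set all registers to zero, so that the error equals $v$.
The passes and this last operation form a realizable map, and the states from Step 1 lie in a fixed bounded set.
Replacing the map by a program that approximates it to within $1/8$ on that set completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
Clearly (b) implies (c).
If (a) fails, a nonzero $2s$-sparse vector of $K$ is the difference of two distinct $s$-sparse vectors.
After scaling, both have entries bounded by $c_x$.
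They produce the same $y$, hence the same iterates, so (c) fails.
It remains to prove that (a) implies (b).

\medskip\noindent\emph{Step 1: perturbed runs.}
Fix the program of Lemma~\ref{lem:halve}.
In a \emph{$\delta$-perturbed run}, each projection step may return any point
\begin{equation}\label{eq:pert}
e-(a_j^\T e)b+\omega b
\end{equation}
with $|\omega|\le\delta$.
The program has finitely many steps, each Lipschitz in $e$ with a constant independent of $x^*$.
So there is $\delta\in(0,1]$ such that, for $s$-sparse $x^*$, every $\delta$-perturbed run from $\|e\|_2\le1$ ends with $\|e\|_2\le1/2$.

A shrinkage step moves $e$ by at most $\theta\sqrt n$.
So there is $C_2\ge1$, independent of $x^*$, that bounds the following quantities in all such runs: the norm of every state; the number $|a_j^\T e|$ at every projection step; and the norm of every point \eqref{eq:pert} with $|\omega|\le|a_j^\T e|+\delta$.

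Now multiply all thresholds of the program by $\rho>0$.
We have $\clip(\rho u,\rho\theta)=\rho\clip(u,\theta)$, and $x^*/\rho$ is $s$-sparse.
Hence every $\delta\rho$-perturbed run of the rescaled program from $\|e\|_2\le\rho$ ends with $\|e\|_2\le\rho/2$, and the quantities above, with $\delta\rho$ in place of $\delta$, are at most $C_2\rho$.

\medskip\noindent\emph{Step 2: one block of layers.}
Let $L_-$ and $L_+$ be the minimum and maximum of $|f'(u)|$ over $|u|\le\|A\|(C_2+1)\rho_0$.
Both are positive by Assumption~\ref{as:f}. Put
\[
\gamma_0=1\big/\max\{1,\ L_+^2(\|A\|C_2+1)\rho_0\},
\]
and choose $J\ge1$ with $(1-\gamma_0/\kappa^2)^JC_2\le\delta/2$.

Call $\rho\in(0,\rho_0]$ \emph{admissible} if $\sigma\le\delta L_-\rho/2$.
For admissible $\rho$, the hypotheses of Lemma~\ref{lem:proj} hold at every input with $\|e\|_2\le C_2\rho$.
Indeed, $a_j^\T x$ and $a_j^\T x^*$ lie in the interval above, and
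\[
\|\nabla f(Ax)(y-f(Ax))\|_2\le L_+\big(L_+\|A\|C_2\rho_0+\sigma\big)\le1/\gamma_0 .
\]

In the rescaled program, replace each shrinkage step by one layer with $\beta=0$, and each projection step by the $J$ layers of Lemma~\ref{lem:proj}.
This gives a block of $T$ layers, where $T$ does not depend on $\rho$ or $\sigma$.
Let the input error have norm at most $\rho$, and argue by induction over the layers.
Within the layers for a projection step, Lemma~\ref{lem:proj} shows that the error has the form \eqref{eq:pert} with $|\omega|\le|a_j^\T e|+\delta\rho/2$.
Its norm is therefore at most $C_2\rho$, so the hypotheses hold at the next layer too.
After all $J$ layers, $|\omega|\le\delta\rho$.

The block thus performs a $\delta\rho$-perturbed run.
Its output error has norm at most $\rho/2$, and all intermediate errors have norm at most $C_2\rho$.

\medskip\noindent\emph{Step 3: the network.}
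Concatenate the blocks for $\rho=2^{-k}\rho_0$, $k=0,1,\dots$, as long as $\rho$ is admissible.
From the first inadmissible value on, use identity layers, with $\beta=\theta=0$.
These parameters do not depend on $(x^*,\varepsilon)$.

Put $q=2^{-1/T}$.
In block $k$ we have $t\le(k+1)T$, so the error is at most $C_22^{-k}\rho_0\le2C_2\rho_0q^t$.
If $2^{-k}\rho_0$ is the first inadmissible value, then from time $kT$ on the error is at most $2^{-k}\rho_0<2\sigma/(\delta L_-)$.
This proves \eqref{eq:main} with $C=2C_2$ and $c_\varepsilon=2/(\delta L_-)$.
\end{proof}

\section{Proof of Theorem \ref{thm:nsp}}

\begin{proof}
We use induction on $t$; the case $t=0$ is clear.
Let $e$ and $e^+$ be the errors at times $t$ and $t+1$, with $\|e\|_2\le\rho_t\le\rho_0$.
Then $\gamma^{(t)}\ge\gamma_0$.
Write $\theta=\theta^{(t)}$ and $d=\gamma_0/(\kappa\|A\|)^2$.
By \eqref{eq:mvt},
\[
e^+-e=-A^\T D(Ae-\nu)-\theta g .
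\]
Here $D$ is diagonal with entries in $[d,\|A\|^{-2}]$, $\|\nu\|_2\le\sigma/L_-$, and $g$ is a subgradient of $\|\cdot\|_1$ at $x^{(t+1)}$.

Write $\langle u,u'\rangle_D=u^\T Du'$, and put $w=\|Ae^+\|_D$.
Taking the inner product with $2e^+$ gives
\begin{align*}
\|e^+\|_2^2-\|e\|_2^2+\|e^+-e\|_2^2
&=-2\langle Ae,Ae^+\rangle_D+2\langle\nu,Ae^+\rangle_D-2\theta\langle g,e^+\rangle\\
&\le\|A(e^+-e)\|_D^2-w^2+2w\|\nu\|_D-2\theta\langle g,e^+\rangle .
\end{align*}
We have $\|A(e^+-e)\|_D\le\|e^+-e\|_2$.
With $S$ the support of $x^*$, the subgradient inequality and \eqref{eq:nsp} give
\[
\langle g,e^+\rangle\ge\|x^{(t+1)}\|_1-\|x^*\|_1\ge\|e^+_{S^c}\|_1-\|e^+_S\|_1\ge\alpha\|e^+\|_2-\tau w/\sqrt d .
\]
Substituting and maximizing over $w$, we obtain
\[
\|e^+\|_2^2+2\theta\alpha\|e^+\|_2\le\|e\|_2^2+\big(\|\nu\|_D+\theta\tau/\sqrt d\big)^2 .
\]

By the choice of constants, $\theta\alpha=\lambda\rho_{t+1}$ and $\theta\tau/\sqrt d=\sqrt\lambda\,\rho_{t+1}/2$. Also
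\[
\|\nu\|_D\le\frac{\sigma}{L_-\|A\|}=\frac{\sqrt\lambda\,\rho_\infty}2\le\frac{\sqrt\lambda\,\rho_{t+1}}2,
\qquad \rho_t^2\le(1+\lambda)\rho_{t+1}^2 .
\]
Therefore $\|e^+\|_2^2+2\lambda\rho_{t+1}\|e^+\|_2\le(1+2\lambda)\rho_{t+1}^2$, which implies $\|e^+\|_2\le\rho_{t+1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
Let $A_1$ and $A_2$ be the upper and lower halves of $A$, and let $\Pi$ be the orthogonal projection onto $\ker A_2$. Put $\delta=1/215$.

\medskip\noindent\emph{Step 1: the good event.}
We use the following bound~\cite{davidson}.
For $d\le p$, all singular values of a $p\times d$ standard Gaussian matrix are within $\sqrt d+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

Take $t$ to be a small constant times $\sqrt m$.
Apply the bound to $A^\T$ and to each set of $4s$ columns of $A_2$.
Conditionally on $A_2$, apply it also to the restrictions of $A_1$ to the row space of $A_2$ and to the image under $\Pi$ of each coordinate subspace of dimension $4s$.
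There are at most $(en/s)^{4s}$ coordinate subspaces of this dimension.
For large $C$, a union bound shows that with probability at least $1-Ce^{-cm}$, the matrix $A$ has full row rank,
\begin{equation}\label{eq:G1}
\|A\|\le2\sqrt{n/m},\qquad\|A^\dagger\|\le4,\qquad\|A_1(\Id-\Pi)\|\le2,
\end{equation}
and every $4s$-sparse $u$ satisfies
\begin{equation}\label{eq:G2}
\|A_2u\|_2\le\|u\|_2,\qquad\big|2\|A_1\Pi u\|_2^2-\|\Pi u\|_2^2\big|\le\delta\|u\|_2^2 .
\end{equation}
We work on this event.

Write the pseudoinverse as $A^\dagger=[R_1\ R_2]$, so that $A_iR_j=\delta_{ij}\Id$. Put
\[
Q=2\Pi A_1^\T,\qquad M=\Pi-QA_1\Pi .
\]
By \eqref{eq:G1}, $\|A_2^\dagger\|\le4$, $\|A_1A_2^\dagger\|\le8$ and $\|R_1-R_2\|\le8$.
The matrix $M$ is symmetric, and by \eqref{eq:G2} its principal submatrices of order $4s$ have norm at most $\delta$.
Consequently, for $2s$-sparse $e$, any $z\in\R^{m/2}$ and any set $E$ of at most $2s$ coordinates,
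\begin{equation}\label{eq:G3}
\|(Me)_E\|_2\le\delta\|e\|_2,\qquad\|A_1\Pi e\|_2\le\|e\|_2,\qquad\|(Qz)_E\|_2\le2\|z\|_2 .
\end{equation}
The second inequality comes from \eqref{eq:G2}, and the third follows from it by duality.

\medskip\noindent\emph{Step 2: three projections.}
Suppose that the error $e$ is $2s$-sparse, $\|e\|_2\le\rho$ and $\sigma\le\delta L_-\rho/2$.
Apply Lemma~\ref{lem:proj} three times, with $J$ layers each, taking $(A^I,B)$ to be
\[
(A_2,\ A_2^\dagger),\qquad(A_1,\ R_1-R_2),\qquad(A_2,\ R_2-R_1+Q).
\]
In each case $A^IB=\Id$; for the third we use $A_2Q=0$.
Let $\omega_1,\omega_2,\omega_3$ be the three remainders from the lemma.
The successive errors are
\begin{align*}
e_1&=\Pi e+A_2^\dagger\omega_1,\\
e_2&=e_1-(R_1-R_2)(A_1e_1-\omega_2),\\
e_3&=e_2-(R_2-R_1+Q)(A_2e_2-\omega_3).
\end{align*}
Since $A_2e_2=\omega_1+A_1e_1-\omega_2$, we get
\begin{equation}\label{eq:e3}
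e_3=Me+(A_2^\dagger-QA_1A_2^\dagger)\omega_1+Q\omega_2-(R_2-R_1+Q)(\omega_1-\omega_3).
\end{equation}

We choose $J$ so that $\|\omega_i\|_2\le\delta\rho$ for $i=1,2,3$.
If the earlier remainders obey this bound, then $A_2e$, $A_1e_1$ and $A_2e_2$ have norms at most $\rho$, $(1+8\delta)\rho$ and $(1+10\delta)\rho$, all below $2\rho$.
Each $B$ has norm at most $8+4\sqrt{n/m}$.
By Lemma~\ref{lem:proj} and induction over the layers, every intermediate error then has norm $O(\rho\sqrt{n/m})$.
Hence
\[
\gamma\ge\gamma_0:=\big(1+C'L_+^2\rho\,n/m\big)^{-1}
\]
at every layer, for an absolute constant $C'$.
With $J=\lceil\kappa^2\gamma_0^{-1}\log(4/\delta)\rceil$, the lemma gives $\|\omega_i\|_2\le(\delta/4)\cdot2\rho+\sigma/L_-\le\delta\rho$, as required.

Now \eqref{eq:G3} and \eqref{eq:e3} give, for all $|E|\le2s$,
\begin{equation}\label{eq:top}
\|(e_3)_E\|_2\le(1+20+2+20)\,\delta\rho=\rho/5 .
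\end{equation}

\medskip\noindent\emph{Step 3: shrinkage.}
Apply one layer with $\beta=0$ and $\theta=\rho/(5\sqrt s)$.
We count false positives as in the analysis of homotopy methods~\cite{xiao}.
By \eqref{eq:top}, fewer than $s$ entries of $e_3$ exceed $\theta$ in absolute value.
So the new error is supported on these entries and the support of $x^*$.
It is $2s$-sparse, and its norm is at most $\rho/5+\theta\sqrt{2s}<\rho/2$.

The initial error $-x^*$ is $s$-sparse.
Apply Steps 2 and 3 with $\rho=2^{-i}\rho_0$ for $i=0,\dots,k-1$, stopping early if $\rho<2\sigma/(\delta L_-)=430\sigma/L_-$.
The output satisfies the stated error bound.
The block for $\rho$ has $3J+1=O\big(\kappa^2(1+L_+^2\rho\,n/m)\big)$ layers, and summing over $i$ gives \eqref{eq:depth}.
\end{proof}

\end{document}
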